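# The Sample Cost of Combining Kernels in Maximum Margin Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiple kernel clustering (MKC) learns a combination of base kernels together with a maximum margin labeling. We ask how many samples it needs when its optimization problem is solved globally. The data are uniform on two unit cubes at distance $\gamma$ in a fixed dimension $d\ge2$, and the method chooses $M$ Gaussian kernels from a pool containing a dyadic grid of widths. For $n$ samples and $M\le\ln^2n$, we determine the optimal objective value up to logarithmic factors. For $d\ge3$ and a hard margin, selecting a single kernel recovers the clusters from about $\gamma^{-2-1/d}$ samples, whereas combining two or more has threshold $\gamma^{-4}$. Polynomially below this threshold, every near-optimal solution gives almost all points the same label, in spite of the class balance constraint. In the plane, exponent $5/3$ suffices for one kernel, while the threshold exponent is $34/15$ for two kernels and increases strictly with $M$ towards $5/2$.

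## 1 Introduction

*Maximum margin clustering (MMC)* [15] looks for the labeling of a data set on which a support vector machine has the largest margin. Its output depends heavily on the kernel. Zhao, Kwok and Zhang [17] therefore proposed *multiple kernel clustering (MKC)*, in which the same objective also chooses a non-negative combination of base kernels. Their analysis concerns the optimization algorithm. On the statistical side they report two experimental findings: MKC is about as accurate as the best base kernel, and a model fitted to a small subsample clusters the remaining data well.

The theory of supervised kernel learning suggests that such findings could be strengthened to general guarantees. Up to logarithmic factors, margin bounds pay only an additive $M$ for combining $M$ kernels [12], or a factor $M^{1/4}$ under an $\ell_2$ constraint on the weights [6]. Gaussian kernels remain learnable when the width is chosen freely [16]. These results compare the margin of a function on the sample with its behavior on new data. In clustering, however, the margin also decides which partition is returned, and they do not address that decision.

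The closest work on this second question is that of Ben-David et al. [2], who prove consistency results for linear low-density separators and rule out distribution-free rates. Karnin et al. [7] study the computational complexity of linear MMC. Conditions for recovery are known for kernel $k$-means and related methods [14], and for a multi-kernel spectral method [8]. We know of no previous sample size threshold for the MKC objective, with any number of kernels.

In this paper, we find this threshold for two uniform cubes separated by a gap of width $\gamma$, with Gaussian base kernels. Combining kernels turns out to cost polynomially more samples than selecting one of them by its margin. The reason is that kernels of different widths cooperate in creating a false cluster. A wide kernel raises a tall bump over a small ball, which satisfies the relaxed balance constraint of [17]. Narrow kernels then clear the samples from the margin around the ball. We prove that, up to logarithmic factors, there is no cheaper way of splitting a cube. Since the results concern globally near-optimal solutions, a better optimizer cannot remove the loss.

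Section 2 sets up the problem and states its optimal value. Section 3 proves the lower bound, and Section 4 gives matching constructions. Section 5 derives the thresholds for clustering accuracy, and Section 6 concludes.

## 2 Multiple Kernel Clustering with Gaussian Kernels

**2.1 Formulation** Let $K_\sigma(x,z)=\exp(-|x-z|^2/2\sigma^2)$, with reproducing kernel Hilbert space $\mathcal H_\sigma$ on $\mathbb R^d$. Write $P_n$ for the empirical measure of the samples $x_1,\dots,x_n$, and put $L=\ln n$. Fix any pool of widths $\mathcal W$ with

$$\mathcal W_0=\{2^{-j}:0\le j\le3\log_2n\}\subseteq\mathcal W\subseteq(0,\infty),$$

and let $1\le M\le\min(|\mathcal W|,L^2)$. We consider

$$(2.1)\qquad J=\inf\ \frac12\sum_{k=1}^M\frac{\|f_k\|^2}{\beta_k}+\frac Cn\sum_{i=1}^n\max\{0,1-|f(x_i)|\}$$

$$\text{s.t.}\quad f=b+\sum_kf_k,\quad f_k\in\mathcal H_{\sigma_k},\quad\beta_k\ge0,\quad\sum_k\beta_k^p\le1,\quad\Big|\sum_if(x_i)\Big|\le l.$$

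The infimum also ranges over distinct widths $\sigma_1>\dots>\sigma_M$ in $\mathcal W$, and the labels are $\operatorname{sgn}f$. When $M=|\mathcal W|$ and $p=2$, this is problem (2.6) of [17]. When $M=1$, it runs MMC with each base kernel and keeps the best objective value.

We allow all $p\ge1$, $0\le l\le n/4$ and $1\le C\le\infty$, where $C=\infty$ denotes the hard margin. The last constraint balances outputs rather than labels, as in [5, 17].

**2.2 Data Model** Fix $d\ge2$ and let $0\le\gamma\le1$. The samples are drawn independently from the uniform distribution $P$ on the union of

$$\Omega_\pm=\{x:\ \gamma/2\le\pm x^{(1)}\le1+\gamma/2,\ \ |x^{(j)}|\le1/2\text{ for }j\ge2\}.$$

The true clusters are $\Omega_+$ and $\Omega_-$, and $\Omega_*$ denotes their convex hull. All parameters except $d$ may depend on $n$.

The letter $c$ denotes positive constants depending only on $d$, and $|E|$ is the volume of a region $E$. We write $a\lesssim b$, or $a=\tilde O(b)$, if $a\le L^cb$ for large $n$. In particular $M\lesssim1$. We write $a\ll b$ if $a\le L^{-c}b$ with $c$ large enough to absorb the logarithmic factors in the surrounding estimates. "With high probability" means with probability tending to one as $n\to\infty$.

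**2.3 The Optimal Value** With the exponents of Table 1, define

$$G=\gamma^{-1/\tau},\qquad S=\min\{n^{1/\nu},C^{1/\kappa}\}.$$

We will see that $G$ is the price of passing through the gap, and $S$ is the price of splitting a cube.

Table 1: The exponents, where $q=4^{-M}$.

| Case | $\tau$ | $\nu$ | $\kappa$ | sample exponent $\nu/\tau$ |
|---|---|---|---|---|
| $d=2,\ M=1$ | $3/4$ | $5/4$ | $2$ | $5/3$ |
| $d=2,\ M\ge2$ | $1-q$ | $5/2-6q$ | $5/2-2q$ | $(5-12q)/(2-2q)$ |
| $d\ge3,\ M=1$ | $1/2$ | $1+1/(2d)$ | $2$ | $2+1/d$ |
| $d\ge3,\ M\ge2$ | $1/2$ | $2$ | $2$ | $4$ |

THEOREM 2.1. *In the setting above, with high probability,*
$$\min\{G,S\}\lesssim J\lesssim\min\{G,S\}.$$

The next two sections prove the two inequalities. We record two facts from the table: $\kappa\ge\max(2,\nu)$ in all cases, and

$$(2.2)\qquad\min(n,C)^{1/(1+\tau)}\ge S\cdot\min(n,C)^{1/34}\qquad\text{if }M\ge2.$$

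## 3 Lower Bound Analysis

Say that $f=b+\sum_kf_k$ has *cost at most* $V\ge1$ if

$$\sum_k\|f_k\|^2\le V\qquad\text{and}\qquad P_n(|f|<1)\le V/C.$$

If a feasible solution has objective $J'$, then twice its function has cost at most $1+8J'$ and empirical mean in $[-1/2,1/2]$. It therefore suffices to bound costs. We will show that a function of small cost is close to zero on a large volume, and that such a volume cannot avoid the samples.

**3.1 Gaussian Functions on a Random Sample** Let $s(\sigma)$ be the largest power of two not exceeding $\min(\sigma,1)$, and put $s_k=s(\sigma_k)$. The first lemma collects standard estimates; see [18] for related approximation arguments.

LEMMA 3.1. *Let $g\in\mathcal H_\sigma$ and $s=s(\sigma)$.*

*(a) Everywhere, $|g|\le\|g\|$ and $|\nabla g|\le\|g\|/s$.*

*(b) For any grid of cubes $Q$ of side $s$, we have $\sum_Q\sup_Q(g^2+s^2|\nabla g|^2)\le c\|g\|^2$, where the sum is over the cubes meeting $[-2,2]^d$.*

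*(c) For large $n$, on any cube of side at most $\sigma$, the function $g$ is within $n^{-2}\|g\|$ of a polynomial of degree at most $L$.*

*Proof.* Write $g(x)=\int e^{i\omega\cdot x}\psi(\omega)\rho(\omega)\,d\omega$, where $\rho$ is the density of $N(0,\sigma^{-2}I)$ and $\int|\psi|^2\rho=\|g\|^2$. By Cauchy–Schwarz, directional derivatives of order $m$ are at most $\sigma^{-m}\sqrt{(2m-1)!!}\,\|g\|$. This gives (a). It also bounds the Taylor remainder of order $m=\lfloor L\rfloor+1$ by $((2d)^m/m!)^{1/2}\|g\|$, which gives (c).

By Plancherel's theorem, $\int|\partial^\alpha g|^2\le c\sigma^{d-2|\alpha|}\|g\|^2$ for $|\alpha|\le d+1$. For $\sigma\le1$, summing the Sobolev inequality over the cubes gives (b). For $\sigma>1$ there are at most $c$ cubes, and (b) follows from (a). □

Consider the sets $E=B\cap\{\pi\in I\}$, where $B$ is an axis-parallel box, $\pi$ is a polynomial of degree at most $L$, and $I$ is an interval. They have VC dimension $v=O(L^d)$. The relative deviation inequalities of Vapnik and Chervonenkis [4, Section 5.1] state that, with probability at least $1-1/n$, each of $P(E)$ and $P_n(E)$ is at most twice the other plus $O(vL/n)$, for all $E$ simultaneously. Thus

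$$(3.3)\qquad P(E)\le2P_n(E)+\tilde O(1/n),\qquad P_n(E)\le2P(E)+\tilde O(1/n).$$

From now on we assume (3.3), and also that $P_n(\Omega_\pm)=1/2+o(1)$. The next lemma uses adaptive piecewise polynomial approximation, in the manner of [3].

LEMMA 3.2. *Suppose $\sum_k\|f_k\|^2\le V$ with $1\le V\le n$. Let $\Omega\in\{\Omega_+,\Omega_-\}$, let $I$ be an interval, and let $I'$ be its closed $0.1$-neighborhood. Then*
$$P(\Omega\cap\{f\in I\})\le2P_n(\Omega\cap\{f\in I'\})+\tilde O(V/n),$$
*and the same holds with $P$ and $P_n$ exchanged.*

*Proof.* Call a dyadic subcube of $\Omega$ of side $s_k$ *$k$-active* if $\sup|f_k|>1/(40M)$ on it. By Lemma 3.1(b) there are $\tilde O(V)$ active cubes. By (3.3), those of side less than $1/n$ have total mass $\tilde O(V/n)$ under both measures, so we may discard them.

Starting from $\Omega$, subdivide every dyadic cube that strictly contains a remaining active cube. The depth is at most $\log_2n$, so the final partition has $\tilde O(V)$ pieces. Each piece lies inside every remaining active cube that it meets.

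On a piece, replace $f_k$ by its polynomial approximation if the piece lies in a $k$-active cube, and by zero otherwise. Outside the discarded cubes, this changes $f$ by at most $0.05$. Apply (3.3) on each piece with the $0.05$-neighborhood of $I$, and sum. □

**3.2 The Volume of the Margin** We measure a family of axis-parallel lines by its $(d-1)$-dimensional cross-section, summed over the $d$ directions.

The Loomis–Whitney inequality [9] says that a set $E\subseteq[0,1]^d$ has a coordinate projection of measure at least $|E|^{1-1/d}$. The lines in that direction which lie entirely in $E$ have measure at most $|E|$. Applying this to the smaller of $E$ and its complement gives the following fact, with $c_0=(1-2^{-1/d})/2$.

(3.4) *If $E$ and its complement both have volume at least $\mu$, then in some direction the lines meeting both have measure at least $2c_0\mu^{1-1/d}$.*

LEMMA 3.3. *Let $g$ be smooth on a box with sides in $[s,3s]$, and take all measures relative to this box. Suppose that $\{g\le0\}$ and $\{g\ge1/4\}$ have measure at least $\mu$, and that the lines on which $\sup|\nabla g|>\Gamma$ have measure at most $c_0\mu^{1-1/d}$. Then $\{0<g<1/4\}$ has measure at least $c\mu^{1-1/d}/(s\Gamma)$.*

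*Proof.* Call a line good if $|\nabla g|\le\Gamma$ on it. For every $t\in(0,1/4)$, fact (3.4) with $E=\{g>t\}$ shows that $g$ takes the value $t$ on good lines of measure at least $c_0\mu^{1-1/d}$. On a good line, the values attained in $(0,1/4)$ have measure at most $\Gamma$ times the length of $\{0<g<1/4\}$ on that line. Integrate over $t$ and apply Fubini's theorem. □

In the plane we apply this lemma once for each kernel. This is a length–area argument, related in spirit to geometric separator theorems [10].

LEMMA 3.4. *Let $B\in\{\Omega_+,\Omega_-,\Omega_*\}$ and $\sum_k\|f_k\|^2\le V$, with $V\ge1$. Suppose $A_+,A_-\ge1$ satisfy*

$$(3.5)\qquad|B\cap\{\pm f\ge0.9A_\pm\}|\gtrsim1/A_\pm.$$

*Put $A=\max(A_+,A_-)$, $Z=A\sqrt V$ and $e=|B\cap\{|f|<1/2\}|$.*

*(a) We have $A\lesssim\sqrt V$ and $s_1^d\gtrsim A/V$.*

*(b) If $d\ge3$, then $e\gtrsim1/Z$.*

*(c) If $d=2$, then $AVe\gtrsim Z^{2q}$. Moreover, either $AVe\gtrsim Z^{8q}$ or $\sqrt A\,Vs_M\gtrsim Z^{4q}$.*

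*Proof.* (a) The oscillation of $f$ is at least $0.9A$ and at most $2\sqrt{MV}$, which gives the first claim. On one of the two sets in (3.5) we have $|f-b|\ge0.45A$ throughout. Hence $A\lesssim\int_B(f-b)^2\lesssim Vs_1^d$, by Lemma 3.1(b).

For the other parts, put $r=A^{-1/d}$. By Lemma 3.1, the lines on which $\sup|\nabla f_k|>\Gamma/M$ have measure

$$(3.6)\qquad\tilde O(Vs_k^{d-3}/\Gamma^2),$$

and there are no such lines if $\Gamma\ge M\sqrt V/s_k$.

(b) Let $\Gamma$ be $\sqrt V/r$ times a sufficiently large power of $L$. Kernels with $s_k\ge r$ contribute no bad lines. By (3.6), the others contribute measure $\ll r^{d-1}$. Lemma 3.3 gives $e\gtrsim r^d/\sqrt V=1/Z$.

(c) Set $s_{M+1}=0$. We claim that for $1\le j\le M$,

$$(3.7)\qquad e+Vs_{j+1}^2\gtrsim r^{3/2}(s_j/V)^{1/2}.$$

The right side is at most one, so we may assume $Vs_{j+1}^2\ll1$. Let $g=b+f_1+\dots+f_j$. Then $\int_B(f-g)^2\lesssim Vs_{j+1}^2$, so $|f-g|>A_\pm/2$ only on a volume $\ll1/A_\pm^2$. Both sets $\{\pm g\ge1/4\}$ therefore have volume $\gtrsim r^2$.

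By (3.6), Lemma 3.3 applies to $g$ with some $\Gamma\lesssim(V/(rs_j))^{1/2}$. Thus $\{0<g<1/4\}$ has volume $\gtrsim r^{3/2}(s_j/V)^{1/2}$. This set lies in $\{|f|<1/2\}\cup\{|f-g|>1/4\}$, which proves (3.7).

Put $z_j=Vs_j/r$. By (a) and (3.7), there is a single $\lambda$ with $1\le\lambda\lesssim1$ such that

$$z_1\ge Z/\lambda,\qquad\max\{AVe,\ z_{j+1}^2\}\ge z_j^{1/2}/\lambda\quad(1\le j\le M).$$

If $z_j\ge Z^{4^{1-j}}/\lambda$, it follows that either $AVe\ge Z^{2\cdot4^{-j}}/\lambda^{3/2}$ or $z_{j+1}\ge Z^{4^{-j}}/\lambda$. Iterate from $j=1$. If the first alternative occurs at some $j<M$, then $AVe\gtrsim Z^{8q}$. Otherwise $z_M\gtrsim Z^{4q}$, and the first alternative occurs at $j=M$ because $z_{M+1}=0$. □

**3.3 The Cost of Splitting a Cube** We first treat labelings in which both labels are frequent.

LEMMA 3.5. *Let $f$ have cost at most $V$, and suppose $P_n(B\cap\{\pm f\ge1\})\ge L^{-2}$ for both signs. If $B\in\{\Omega_+,\Omega_-\}$, then $V\gtrsim\min(n,C)^{1/(1+\tau)}$. If $B=\Omega_*$, then either this bound holds or $V\gtrsim G$.*

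*Proof.* We may assume $V\ll n$. Lemma 3.2 gives (3.5) with $A_\pm=1$, so $e\gtrsim V^{-\tau}$ by Lemma 3.4. Lemma 3.2 also gives $e\lesssim V/n+V/C$, with an additional term $\gamma$ when $B=\Omega_*$. Compare the two bounds. □

Under the relaxed balance constraint, a rare label can compensate by having large outputs. Accordingly, say that the sign $\pm$ is *present* in a cube $\Omega\in\{\Omega_+,\Omega_-\}$ if

$$P_n(\Omega\cap\{\pm f\ge A_\pm\})\ge\frac1{L^2A_\pm}\quad\text{for some }A_\pm\ge1.$$

LEMMA 3.6. *If $f$ has cost at most $V$ and both signs are present in the same cube $\Omega$, then $V\gtrsim S$.*

*Proof.* We may assume $V\ll n$ and $V^2\ll C$. The oscillation bound gives $A_\pm\lesssim\sqrt V$. Hence Lemma 3.2, applied to $f/A_\pm$, has error $\tilde O(V/(nA_\pm^2))$ and yields (3.5) with $B=\Omega$. We use $A,Z,e$ from Lemma 3.4, and $r=A^{-1/d}$. As before, $e\lesssim V/n+V/C$.

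If $d\ge3$ and $M\ge2$, then $e\gtrsim1/Z\gtrsim1/V$ finishes the proof. So assume that $d=2$ or $M=1$.

*Step 1: local quantities.* Divide $\Omega$ into cells $Q$ of side $s=s_M$, and put

$$a_Q=s\sup_Q|\nabla f|,\qquad w_Q=|Q\cap\{|f|<1/4\}|,\qquad m_Q=P_n(Q\cap\{|f|<1\}).$$

By Lemma 3.1(b), $\sum_Qs^2\sup_Q|\nabla f_k|^2\le c(s_k/s)^{d-2}\|f_k\|^2$. The factor $(s_k/s)^{d-2}$ equals one in the present cases. Using also Lemma 3.1(c) and (3.3), we get

$$(3.8)\qquad\sum_Qa_Q^2\lesssim V,\qquad w_Q\lesssim\frac1n+m_Q,\qquad\sum_Qm_Q\le\frac VC.$$

*Step 2: many cells have each majority sign.* Call $Q$ positive if $f>0$ on more than half of it, and negative if $f<0$ on more than half. Let $v_Q=|Q\cap\{f\ge0.9A_+\}|$.

Suppose that $Q$ is not positive and $v_Q>0$. Then $a_Q\ge cA_+$, and Lemma 3.3 with $\mu=v_Q/s^d$ gives $v_Q\le ca_Qw_Q$. Summing over these cells,

$$\sum v_Q\lesssim\frac{\sum a_Q^2}{nA_+}+\frac VC\max_Qa_Q\lesssim\frac1{A_+}\Big(\frac Vn+\frac{V^2}C\Big)\ll\frac1{A_+}.$$

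By (3.5), the positive cells therefore have total volume $\gtrsim r^d$. By symmetry, so do the negative cells.

*Step 3: a typical boundary cell.* By (3.4), there are $N\gtrsim N_0:=\max\{1,(r/s)^{d-1}\}$ parallel columns of cells, each containing a positive cell $Q$ adjacent to a cell $Q'$ that is not positive. Either $\{0<f<1/4\}$ fills an eighth of $Q\cup Q'$, or Lemma 3.3 applies there with $\mu=1/8$. In both cases

$$w_Q+w_{Q'}\ge cs^d/(1+a_Q+a_{Q'}).$$

The pairs are disjoint. By (3.8) and Markov's inequality, one of them has both $a_Q+a_{Q'}\lesssim\sqrt{V/N_0}$ and $m_Q+m_{Q'}\lesssim V/(CN_0)$. Hence

$$(3.9)\qquad\frac{s^d}{1+\sqrt{V/N_0}}\lesssim\frac1n+\frac V{CN_0}.$$

*Step 4: the case $d=2$.* Put $z=Vs/r$. Since $N_0\ge r/s$, inequality (3.9) implies

$$n\lesssim AV^2z^{-2}(1+\sqrt z)\quad\text{or}\quad C\lesssim AV^2z^{-1}(1+\sqrt z).$$

If $z\gtrsim Z^{4q}$, this gives

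$$(3.10)\qquad n\lesssim A^{1-6q}V^{2-3q}\quad\text{or}\quad C\lesssim A^{1-2q}V^{2-q}.$$

The other alternative in Lemma 3.4(c) gives $\min(n,C)\lesssim AV^2Z^{-8q}$, which also implies (3.10). Now use $1\le A\lesssim\sqrt V$, noting that $1-6q$ is negative exactly when $M=1$. We obtain $n\lesssim V^\nu$ or $C\lesssim V^\kappa$.

*Step 5: the case $d\ge3$, $M=1$.* Here $s^d\gtrsim A/V$. If the first term on the right of (3.9) is the larger, then

$$n\lesssim s^{-d}+V^{1/2}r^{-(d-1)/2}s^{-(d+1)/2}\lesssim V+A^{-1/d}V^{1+1/(2d)}\lesssim V^\nu.$$

Otherwise, since $N_0^{3/2}s^d\ge r^d$, we get $C\lesssim Vs^{-d}+AV^{3/2}\lesssim V^2$. □

LEMMA 3.7. *Let $f$ have cost at most $V\ll S$, with $|P_nf|\le1/2$. Then, after possibly replacing $f$ by $-f$, we have $P_n(\Omega_\pm\cap\{\pm f<1\})=o(1)$ and $P(\Omega_\pm\cap\{\pm f\le0\})=o(1)$.*

*Proof.* We have $P_n(|f|<1)\le1/8$. The two numbers $P_n(|f|\mathbf 1_{\{\pm f\ge1\}})$ thus sum to at least $7/8$ and differ by at most $5/8$, so each is at least $1/8$. In particular $f$ changes sign, and $|f|\le2\sqrt{MV}\le n$.

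Divide each of the two numbers between the two cubes and the $O(L)$ dyadic ranges of $|f|$. This shows that each sign is present in some cube. By Lemma 3.6, no cube has both. We may thus assume that $-$ is absent from $\Omega_+$ and $+$ is absent from $\Omega_-$.

Taking $A_\pm=1$ in the definition of presence bounds the two empirical probabilities by $L^{-2}+V/C$. Lemma 3.2 gives the statement for $P$. □

We can now prove the lower bound in Theorem 2.1. Let $f$ be twice a feasible solution, with cost at most $V$. We may assume $V\ll S$, so that Lemma 3.7 applies. If $M\ge2$, Lemma 3.5 with $B=\Omega_*$ and (2.2) give $V\gtrsim\min(G,S)$.

If $M=1$, then Lemma 3.2 gives (3.5) on $\Omega_*$ with $A=1$, so $s=s_1\gtrsim V^{-1/d}\ge V^{-\tau}$. When $\gamma>s$, this already yields $V\gtrsim G$.

When $\gamma\le s$, repeat Step 3 with the columns in the first coordinate direction, running through both cubes. By Lemma 3.7, at least half of these $s^{1-d}$ columns contain a positive and a negative cell. A consecutive pair may now straddle the gap. We then use its convex hull, which has length at most $3s$ and is covered by three cubes of a fixed grid. The result is (3.9) with $r=1$ and an additional term $\gamma s^{d-1}$ on the right. If that term is the largest, then

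$$\gamma\gtrsim\min\{s,\ s^{(3-d)/2}V^{-1/2}\}\gtrsim V^{-\tau}.$$

Otherwise Steps 4 and 5 give $V\gtrsim S$.

Thus $1+8J\gtrsim\min(G,S)$. Finally, $J\ge1/(200M)$. Indeed, a smaller objective would force oscillation at most $0.2$, hence $|f|\le0.45$ by balance, and hence a loss of at least $0.55C$. This completes the lower bound.

## 4 Matching Constructions

We build functions with $\sum_k\|f_k\|^2\lesssim V$, where $L^3\le V\le cn^{1/\nu}$, and take $\beta_k=1/M$. Kernel widths are rounded down to $\mathcal W_0$. Components of equal width are merged, at the cost of a factor at most $M$.

Each construction starts from a deterministic $F$ with $PF=0$. Its oscillation is $\tilde O(\sqrt V)$, so Chebyshev's inequality gives $P_nF=o(1)$ with high probability. We may then add a data-dependent correction $h$ with $P_n|h|=o(1)$. The function

$$f=F+h-P_n(F+h)$$

is exactly balanced, and it has no loss at samples where $|F+h|\ge2$.

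**4.1 The Contribution of One Kernel** We use two kinds of boundary $\{\varphi=0\}$.

* *Plane:* $\varphi(x)=x^{(1)}$ or $x^{(2)}$, with $R=1$ and $D=[-2,2]^d$.
* *Sphere:* $\varphi(x)=(R^2-|x-x_0|^2)/R$, where $x_0$ is the center of $\Omega_+$, $R=V^{-1/(2d)}$, and $D$ is the ball of radius $2R$ about $x_0$.

Let $\sigma\le R$ and $\sigma\le\delta\le2R$, and let $K$ be a Gaussian kernel with width in $[\sigma/2,\sigma]$. Let $\Lambda(\delta)$ consist of the points of $\sigma\mathbb Z^d$ within distance $\sqrt d\,\sigma$ of $D\cap\{|\varphi|\le\delta\}$. It has at most $cR^{d-1}\delta\sigma^{-d}$ points.

If the $\pi_z$ are polynomials of degree at most two with coefficients bounded by $T$, then

$$(4.11)\qquad\Big\|\sum_{z\in\Lambda(\delta)}\pi_z\Big(\frac{\cdot-z}\sigma\Big)K(\cdot,z)\Big\|^2\le cT^2R^{d-1}\delta\sigma^{-d}.$$

Indeed, each summand is a combination of the functions $\sigma^{|\alpha|}\partial_z^\alpha K(\cdot,z)$ with $|\alpha|\le2$, with coefficients at most $cT$. Their inner products are derivatives of $K$, bounded by $c\exp(-|z-z'|^2/4\sigma^2)$, and this is summable over the lattice.

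LEMMA 4.1. *For $0<\delta'\le\sigma$, the space of $K$ contains a function $u$ that has the sign of $\varphi$ everywhere, satisfies $|u|\ge6$ on $D\cap\{\delta'\le|\varphi|\le\delta\}$, and obeys*
$$\|u\|^2+\sigma^{-d}\int|u|\le cR^{d-1}\big(\delta\sigma^{-d}+\sigma^{3-d}/\delta'^2\big).$$
*For a plane, $u$ is odd under reflection in that plane.*

*Proof.* Take a sufficiently large constant multiple of

$$\varphi(x)\sum_{z\in\Lambda(\delta)}\frac{K(x,z)}{\sigma+|\varphi(z)|}+\frac{\varphi(x)}{\delta'}\sum_{z\in\Lambda(\sigma)}K(x,z).$$

Consider the lattice point nearest to $x\in D$. It shows that the first term has magnitude at least $c$ when $\sigma\le|\varphi(x)|\le\delta$, and that the second does when $\delta'\le|\varphi(x)|\le\sigma$. Apply (4.11) to the two terms with $T=c$ and $T=c\sigma/\delta'$. Each summand has $L^1$ norm at most $cT\sigma^d$, which bounds the integral. Oddness follows from the symmetry of the lattice. □

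Since all these functions have the sign of $\varphi$, they never cancel when added.

**4.2 Passing Through the Gap** Suppose $G\le n^{1/\nu}$. Take $\varphi=x^{(1)}$ and $V=\max\{L^3,(2/\gamma)^{1/\tau}\}$.

For $d\ge3$, let $F$ be the function of Lemma 4.1 with $(\delta,\sigma,\delta')=(2,1,V^{-1/2})$. For $d=2$, let $F$ be the sum of $M$ such functions, with parameters $(\delta_{j-1},\sigma_j,\delta_j)$ given by

$$\delta_0=2,\qquad\sigma_j=V^{-1+2\cdot4^{-j}},\qquad\delta_j=V^{-1+4^{-j}}.$$

Every component has squared norm at most $cV$, and $PF=0$ by symmetry. Moreover, $|F|\ge6$ on $D\cap\{|\varphi|\ge V^{-\tau}\}$, which contains both cubes. Hence $J\lesssim G$.

**4.3 Cutting Out a Ball** Take the sphere. Choose a dyadic $\sigma_1\in(R/(4\sqrt d),R/(2\sqrt d)]$, and put

$$H(x)=R^{-d-1}\varphi(x)K_{\sigma_1}(x,x_0).$$

Then $\|H\|^2\le cV$, $\int|H|\le c$, and $H\ge c\sqrt V\varphi/R$ inside the ball $\{\varphi\ge0\}$. This ball lies in $\Omega_+$, and $H$ is negative outside it. Therefore

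$$2PH\ge\int_{\mathbb R^d}H=R^{-d}(2\pi\sigma_1^2)^{d/2}(1-d\sigma_1^2/R^2)\ge c.$$

Choose a constant $c_1\ge1$ such that $2H/PH\ge6$ wherever $\varphi\ge\delta_1:=c_1RV^{-1/2}$.

If $d=2$, take further functions $u_2,\dots,u_M$ from Lemma 4.1, with parameters $(\delta_{j-1},\sigma_j,\delta_j)$ given by

$$\sigma_j=RV^{-1+4\cdot4^{-j}},\qquad\delta_j=RV^{-1+2\cdot4^{-j}}\qquad(j\ge2).$$

They satisfy $\|u_j\|^2\le cV$ and $\sum_jP|u_j|\le cMV\sigma_2^2\le cM/V\le1$. If $d\ge3$, take no further functions. In either case, some $\theta\in[2/PH,4/PH]$ makes

$$(4.12)\qquad F=-3+\theta H+\sum_ju_j$$

satisfy $PF=0$.

Let $\delta$ be the last of the $\delta_j$. We have $F\le-3$ where $\varphi\le0$, and $F\ge3$ where $\varphi\ge\delta$. The remaining shell has volume at most $cR^{d-1}\delta\le cV^{1-\kappa}$. By Markov's inequality, with high probability,

$$(4.13)\qquad P_n(|F|<3)\lesssim V^{1-\kappa}.$$

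When $C^{1/\kappa}\le n^{1/\nu}$, the choice $V=\max\{L^3,C^{1/\kappa}\}$ now gives $J\lesssim C^{1/\kappa}$.

**4.4 Emptying the Margin** It remains to obtain zero loss with $V=n^{1/\nu}$.

*The case $d\ge3$, $M\ge2$.* The function (4.12) uses only one kernel. By (4.13), only $\tilde O(n/V)=\tilde O(V)$ samples have $|F(x_i)|<3$. Let $h$ be the sum of $6K_\sigma(\cdot,x_i)$ over these samples, where $\sigma$ is the smallest width in $\mathcal W_0$.

With high probability all samples are at least $n^{-2}$ apart, so the off-diagonal entries of this kernel matrix are at most $e^{-n^2/8}$. Hence $\|h\|^2\lesssim V$, $P_n|h|\lesssim V/n$, and $|F+h|\ge2$ at every sample.

*The remaining cases.* Here we bend the boundary around the samples.

* If $M=1$, take $\varphi=x^{(2)}$ and $\sigma=V^{-1/d}$. Let $F$ be the function of Lemma 4.1 with $\delta=2$ and $\delta'=\sigma$.
* If $d=2$ and $M\ge2$, take (4.12) and $\sigma=\sigma_M$.

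In both cases, $F$ has the sign of $\varphi$ and magnitude at least $3$ at every sample with $|\varphi|\ge\sigma$. Using the kernel $K$ already chosen at scale $\sigma$, put

$$h(x)=\sum_{z\in\Lambda(\sigma)}\Big(\frac{T\varphi(x)}\sigma+t_z\Big)K(x,z).$$

Here $T$ is $1+n\sigma^d$ times a sufficiently large power of $L$, and the $t_z$ are independent and uniform on $[-T,T]$. Where $|\varphi|\ge\sigma$, adding $h$ can only increase the magnitude.

For a sample with $|\varphi(x_i)|<\sigma$, let $h_i$ be the value of $h(x_i)$ after setting $t_z=0$ for all $|z-x_i|>L\sigma$. Then $|h_i-h(x_i)|\le cTe^{-L^2/4}=o(1)$. Consider the bad event $|F(x_i)+h_i|<3$. Conditioning on all variables except that of the nearest lattice point shows that it has probability at most $c/T$. It shares variables only with the events of samples within distance $2L\sigma$, and by (3.3) there are $\tilde O(1+n\sigma^d)$ of these.

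The Lovász local lemma [1] states that events of probability at most $1/(3(\Delta+1))$, each mutually independent of all but $\Delta$ others, can be avoided simultaneously. So some choice of the $t_z$ gives $|F+h|\ge2$ at every sample.

By (4.11), $\|h\|^2\le cT^2(R/\sigma)^{d-1}$. For $M=1$ we have $T\lesssim V^{1/(2d)}$ and $(R/\sigma)^{d-1}=V^{1-1/d}$. For $d=2$ and $M\ge2$ we have $T\lesssim V^{2q}$ and $R/\sigma=V^{1-4q}$. In both cases $T^2(R/\sigma)^{d-1}\lesssim V$.

Each summand of $h$ is at most $cT$ in magnitude, and at most $cTe^{-L^2/4}$ beyond distance $L\sigma$ from its center. Hence (3.3) gives

$$P_n|h|\lesssim T(R/\sigma)^{d-1}(\sigma^d+1/n)\lesssim V/n.$$

Thus $J\lesssim n^{1/\nu}$ in all cases, and Theorem 2.1 is proved.

## 5 Clustering Accuracy

**5.1 The Recovery Threshold** Fix any constant $a\ge0$, and call a feasible solution *near-optimal* if its objective is at most $L^aJ$. Hidden logarithmic factors may now depend on $a$. Accuracy is the fraction of correct labels, up to exchanging the two clusters.

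THEOREM 5.1. *Fix $\varepsilon>0$. In the setting of Section 2, the following hold with high probability, both on the sample and under $P$.*

*(a) If $G\le n^{-\varepsilon}S$, every near-optimal solution has accuracy $1-o(1)$.*

*(b) If $M\ge2$, $C\ge n^\varepsilon$ and $G\ge n^\varepsilon S$, every near-optimal solution gives one label to a fraction $1-o(1)$ of the points. Its accuracy is therefore $1/2+o(1)$.*

*(c) If $M=1$ and $G\ge S$, some feasible solution with objective $\tilde O(J)$ has accuracy $1/2+o(1)$.*

*Proof.* Let $f$ be twice a near-optimal solution. By Theorem 2.1, it has cost at most some $V\lesssim\min(G,S)$.

(a) Here $V\ll S$, and Lemma 3.7 applies.

(b) By (2.2), both $G$ and $\min(n,C)^{1/(1+\tau)}$ exceed $V$ by a power of $n$. Lemma 3.5 with $B=\Omega_*$ shows that one sign is rare, say $P_n(f\ge1)<L^{-2}$. Also $V/C\lesssim n^{-\varepsilon/2}$, so $P_n(f>-1)=o(1)$. Since $V\lesssim\sqrt n$, Lemma 3.2 gives $P(f\ge0)=o(1)$.

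(c) Use the construction of Section 4.3 or 4.4 that attains $\tilde O(S)$. Outside a deterministic set of vanishing volume, its labels are constant or equal to $\operatorname{sgn}x^{(2)}$. □

**5.2 Selecting versus Combining** We now compare the two ways of using the same base kernels. For $M=|\mathcal W_0|$ we have $q\le n^{-6}$, so Theorem 5.1 gives the following.

COROLLARY 5.1. *Let $\mathcal W=\mathcal W_0$ and $\gamma=n^{-1/\alpha}$, with $\alpha$ fixed. Put $(\alpha_1,\alpha_2)=(5/3,\,5/2)$ if $d=2$, and $(\alpha_1,\alpha_2)=(2+1/d,\,4)$ if $d\ge3$. With high probability, near-optimal solutions behave as follows.*

*(a) If $\alpha>\alpha_1$, hard margin MMC with the base kernel of largest margin has accuracy $1-o(1)$.*

*(b) If $\alpha<\alpha_2$, MKC with all the base kernels has accuracy $1/2+o(1)$. This holds for the hard margin, and for every $C\ge n^\varepsilon$ with $\varepsilon>0$ fixed.*

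*(c) If $\alpha>\alpha_2$, hard margin MKC with all the base kernels has accuracy $1-o(1)$.*

For $\alpha_1<\alpha<\alpha_2$, a base kernel chosen without any labels is almost perfect, while MKC is at chance level. The comparison with the best base kernel observed in [17] therefore cannot become a general guarantee. Since the statements also hold under $P$, they show that the subsampling scheme of [17] needs a subsample of size about $\gamma^{-\alpha_2}$ on these data.

**5.3 The Role of the Balance Constraint** Part of the loss comes from balancing outputs in place of labels. Degenerate optima caused by a relaxation are also known for balanced graph cuts [11].

COROLLARY 5.2. *Let $C=\infty$, and replace the last constraint in (2.1) by $|\sum_i\operatorname{sgn}f(x_i)|\le n/2$. If $G\le n^{1/(1+\tau)-\varepsilon}$ for a fixed $\varepsilon>0$, then with high probability every near-optimal solution has accuracy $1-o(1)$.*

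*Proof.* The function $F$ of Section 4.2 is feasible without any centering, so the restriction $G\le n^{1/\nu}$ is not needed. Near-optimal solutions thus have cost $\tilde O(G)$. By Lemma 3.5, all but $o(n)$ of the samples in each cube share one label. The constraint forces these two labels to differ, and Lemma 3.2 transfers the conclusion to $P$. □

For $d\ge3$ and $M\ge2$, balancing labels thus lowers the sample exponent from $4$ to at most $3$.

## 6 Conclusions

For two uniform cubes and Gaussian base kernels, we have determined the optimal MKC objective up to logarithmic factors, and the exponent of the recovery threshold for two or more kernels. With a hard margin and $d\ge3$, the second kernel raises the sample exponent to $4$, and further kernels leave it unchanged. In the plane, each additional kernel raises it.

The results are asymptotic in a fixed dimension, and the failure statement assumes that $C$ grows at least as a power of $n$. They concern globally near-optimal solutions. A local method such as that of [17] may still find the true clusters below the threshold, but only by returning a solution that is far from optimal for its own objective.
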